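# Limits of the Continuous Entropy Bound in Bayesian Sequence Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $d$-parameter class of possibly dependent sequences, Hutter (2003) bounds the relative entropy between the true distribution and a Bayes mixture by
$$\ln w_\mu^{-1}+\tfrac d2\ln\tfrac n{2\pi}+\tfrac12\ln\det\bar\jmath_n+o(1),$$
under conditions on the mean Fisher information $\bar\jmath_n$. He suggests that the sharper i.i.d. formula, with $2\pi e$ in place of $2\pi$, extends as well. We determine how far the bound can be improved. Under the stated conditions alone it is false for every $d\ge10$, at almost every parameter of a smooth binary class. The correct bound replaces $2\pi$ by $2\pi e r_*^2/d$ and adds $\frac52\ln d+O(1)$, where $r_*\approx2.362$ is given by an equation in Bessel functions. This is tight within an absolute constant in every dimension, and no predictor avoids the extra $\frac d2\ln d$. For independent symbols with bounded scores the original bound is true, and we find its exact optimal constant. It can be lowered by an amount tending to $\frac14$, rather than by $\frac d2$. Finally, the resulting error regret $\sqrt{dn\ln n}$ cannot be improved by more than a factor of two by any predictor.

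**Keywords.** Bayesian sequence prediction; continuous classes; relative entropy; Fisher information; redundancy; tight entropy and error bounds.

## 1 Introduction

How much does it cost to predict a sequence without knowing the parameters of its source? In the theory of [Hut03] the answer passes through one number, the relative entropy $D_n$ between the source $\mu$ and the Bayes mixture $\xi$. It controls the number of errors, the loss, and the time needed to win a game of chance. For a countable class, $D_n$ is bounded in terms of the prior weight of $\mu$. For a continuous class, Theorem 8 of [Hut03] supplies a bound in terms of the prior density $w$ and the total Fisher information $J_n$, without assuming independence or stationarity.

To compare bounds, write
$$\Delta_n:=D_n-\ln w(\theta_0)^{-1}-\tfrac12\ln\det J_n(\theta_0),$$
where $\theta_0\in\mathbb R^d$ is the true parameter. Clarke and Barron [CB90] proved $\Delta_n\to-\frac d2\ln2\pi e$ for regular i.i.d. classes. Hutter's theorem, given with a proof sketch, asserts
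$$\limsup_{n\to\infty}\Delta_n\le-\tfrac d2\ln2\pi. \tag{1}$$
He adds that the i.i.d. equality probably holds in general under further technical conditions. We find the best bounds that the Fisher information permits.

| Classes | Best bound on $\limsup\Delta_n$ |
|---|---|
| i.i.d. [CB90] | $-\frac d2\ln2\pi e$ |
| independent, bounded scores (Theorem 6) | $-\frac d2\ln2\pi-\kappa_d$, with $\kappa_d\to\frac14$ |
| general (Theorems 3 and 4) | $\frac d2\ln\frac{d}{2\pi e r_*^2}+\frac52\ln d+O(1)$ |

**Section 2** fixes the assumptions and provides two tools for constructing examples.

**Section 3** proves an entropy bound that holds for each finite $n$ and uses only an upper bound on the Fisher information near $\theta_0$.

**Section 4** shows that this bound is tight within an absolute constant, which refutes (1). The examples are smooth, have bounded scores and conditional probabilities in $[\frac14,\frac34]$, and can be given $J_n(\theta)=nI$ for all $n$ and $\theta$.

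**Section 5** finds the exact constant for independent symbols with bounded scores. The extremal class is essentially a coin whose bias is the distance from $\theta_0$.

**Section 6** proves a lower error bound for arbitrary predictors, and **Section 7** summarizes.

The closest later work is by Lattimore and Hutter [LH14], who prove a bound of type (1) for dependent, non-stationary sources under technical assumptions of their own. This line of argument rests on a second-order expansion of the relative entropy between members of the class, uniform in $n$. Given that expansion, (1) is valid. We show that conditions on the Fisher information do not supply it, and we determine what holds without it.

Fisher information alone is known to bound the *prior average* of $D_n$, which is a mutual information. See Efroimovich's inequality [Efr79], its extensions [ALPC19], and, for $d=1$, [GLMM24]. Our bounds hold at an individual parameter, as the loss bounds of [Hut03] require. We borrow Nash's embedding theorem [Nas56] and Kahane's Gaussian comparison [Kah85]. A related use of Gaussian comparison in universal coding appears in [Mou23].

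## 2 Setup

Section 2.1 states the regularity conditions. Section 2.2 explains how we bound $D_n$ from below and how we prescribe the Fisher information of an example.

### 2.1 Regular Classes

Let $\{\mu_\theta:\theta\in\Theta\}$ be distributions on infinite sequences over a finite alphabet, with $\Theta\subset\mathbb R^d$ compact. The true distribution is $\mu=\mu_{\theta_0}$, with $\theta_0$ interior. The prior density $w$ is continuous and positive at $\theta_0$, and $\xi=\int_\Theta w(\theta)\mu_\theta\,d\theta$. Expectations $\mathbf E$ are under $\mu$ unless indicated otherwise. For any distribution $\rho$ put
$$D_n(\rho):=\mathbf E\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})},\qquad D_n:=D_n(\xi).$$
The total and mean Fisher information are
$$J_n(\theta):=\sum_{x:\,\mu_\theta(x)>0}\frac{\nabla\mu_\theta(x)\nabla^T\mu_\theta(x)}{\mu_\theta(x)},\qquad \bar\jmath_n:=\tfrac1nJ_n,$$
where $x$ ranges over strings of length $n$. We write $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm, and $V_d$ for the volume of the unit ball.

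**Definition 1 (Regularity).** *The class is regular at $\theta_0$ if each $\mu_\theta(x_{1:n})$ is twice continuously differentiable in $\theta$, the inverses $\bar\jmath_n(\theta_0)^{-1}$ exist and are bounded for large $n$, and the functions $\bar\jmath_n$ are equicontinuous at $\theta_0$.*

Theorem 8 of [Hut03] states the continuity condition for $\bar\jmath_n^{-1}$, and its proof sketch uses it for $\bar\jmath_n$. Definition 1 implies both versions. With $A_n:=J_n(\theta_0)^{-1/2}$, it gives
$$\|A_n\|=O(n^{-1/2}),\qquad A_nJ_n(\theta_0+A_nh)A_n\to I \tag{2}$$
uniformly for bounded $h$.

Jensen's inequality gives the familiar bound $D_n\le-\ln\int w(\theta)e^{-D_n(\mu_\theta)}d\theta$. Hence (1) holds whenever $D_n(\mu_{\theta_0+A_nh})\le\frac12|h|^2+o(1)$ for bounded $h$. But (2) controls only the Hellinger distance between these distributions, and their relative entropy can be much larger.

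### 2.2 Test Functions and Padding

Our entropy lower bounds use the Donsker–Varadhan inequality. For every positive function $q$ of $x_{1:n}$,
$$D_n(\rho)\ge\mathbf E\ln q-\ln\mathbf E_\rho q. \tag{3}$$

In all examples $\Theta=[-\frac12,\frac12]^d$, and a letter is a fixed number of bits with values $\pm1$. We call such a class *tame* if the conditional probability of each bit, given all earlier bits, has three properties:

- It is $C^\infty$ in a neighborhood of $\Theta$.
- It lies in $[\frac14,\frac34]$ on $\Theta$.
- Its gradient is bounded on $\Theta$, uniformly in time and history.

**Lemma 2 (Padding).** *Suppose a tame class has $\iota_t:=J_t-J_{t-1}\prec I$ on $\Theta$ for every $t$. One can append a fixed number of independent bits to every letter so that the new class is tame and has $J_n(\theta)=nI$ for all $n$ and $\theta$.*

**Proof.** Using a cutoff function, extend $I-\iota_t$ from $\Theta$ to a smooth Riemannian metric on the torus $\mathbb R^d/4\mathbb Z^d$. Nash's theorem [Nas56, Theorem 2] says that every compact smooth Riemannian $d$-manifold has a smooth isometric embedding in an arbitrarily small region of $\mathbb R^{d'}$, where $d'=d(3d+11)/2$. So there are smooth functions $\phi_{t,1},\dots,\phi_{t,d'}$ with $|\phi_{t,i}|\le\frac12$ and
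$$\sum_i\nabla\phi_{t,i}\nabla^T\phi_{t,i}=I-\iota_t\quad\text{on }\Theta.$$
In particular $|\nabla\phi_{t,i}|\le1$. A bit with mean $\sin\phi(\theta)$ has Fisher information $\nabla\phi\nabla^T\phi$. Append independent bits with means $\sin\phi_{t,i}(\theta)$. $\square$

If the padded letters have $\ell$ bits, reading them bit by bit gives a tame *binary* class with $J_n=\frac n\ell I+O(1)$ uniformly in $\theta$. This class is regular at every interior point. At the end of each letter it has the same relative entropy and total Fisher information as before. Our examples may therefore be taken to be binary.

## 3 Upper Entropy Bound

Section 3.1 defines the constant $r_*$ and two auxiliary functions. They certify the upper bound here and generate the extremal example in Section 4. The bound is stated in Section 3.2 and proved in Section 3.3.

### 3.1 The Constant $r_*$

The modified Bessel functions $K_0,K_1$ satisfy
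$$K_0'=-K_1,\qquad (sK_1)'=-sK_0,\qquad K_1>K_0>0,$$
and both are asymptotic to $\sqrt{\pi/2s}\,e^{-s}$ as $s\to\infty$ [AS64, Ch. 9]. The function $y=sK_1/K_0$ is increasing, since $sy'=y^2-s^2>0$, while $s\cot s$ is decreasing. At $s=\frac12$ we have $K_1/K_0=1.79\ldots<1.83\ldots=\cot s$. At $s=\frac\pi4$ the inequality is reversed. Hence
$$K_1(s_*)/K_0(s_*)=\cot s_*$$
has a unique root $s_*\in(\frac12,\frac\pi4)$, numerically $0.5133$. Put
$$\lambda:=\frac{\sin^2s_*}{s_*},\qquad\gamma:=\ln s_*+\lambda\cot s_*,\qquad r_*:=2e^\gamma\approx2.362.$$
Define
$$
\big(B(s),\,m(s)\big):=\begin{cases}\big(\lambda/\sin s,\ \ \lambda\cot s-\gamma\big),&0<s\le s_*,\\ \big(aK_0(s),\ \ -\ln s\big),&s\ge s_*,\end{cases}
$$
where $a$ makes $B$ continuous. By the choice of $s_*$, $\lambda$ and $\gamma$, both functions are $C^1$. Both are strictly decreasing. We need four facts.

**(F1)** $m(s)\ge-\ln s$. Indeed, $\sin^2s/s$ increases on $(0,s_*]$, so $|m'|\ge1/s$ there.

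**(F2)** The function $H:=BB'/m'$ equals $\lambda\cot s$ for $s\le s_*$ and $a^2sK_0K_1$ for $s\ge s_*$. Differentiation on each piece gives
$$H(s)=\int_s^\infty\frac{B^2+B'^2}{|m'|}.$$

**(F3)** The continuous function $\Pi:=(B^2+B'^2)/m'^2$ equals $1$ on $(0,s_*]$. After $s_*$ it equals $a^2s^2(K_0^2+K_1^2)$. Its derivative there is $2a^2sK_0(K_0-2sK_1)$, which is negative because $s>\frac12$. Thus $\Pi$ is a survival function with an exponential tail.

**(F4)** For $s\ge s_*$ we have $B(s)\le e^{s_*-s}$, since $B(s_*)<1$ and $B'/B<-1$. Also
$$C_0:=\sup_{s>0}B^2|m'|e^{-m}<\infty,$$
since this expression tends to $0$ as $s\to0$ and equals $B^2$ for $s\ge s_*$.

### 3.2 The Bound

Let
$$b_d:=\ln\frac{d^2}{V_d\,r_*^d}=\frac d2\ln\frac d{2\pi e r_*^2}+\frac52\ln d+O(1),$$
where the second form follows from Stirling's formula.

**Theorem 3 (Upper Entropy Bound).** *Fix $n$ and a positive definite matrix $J$. Suppose that the ellipsoid*
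$$\{\theta:|J^{1/2}(\theta-\theta_0)|\le2+2\ln d\}$$
*lies in the interior of $\Theta$, where $\mu_\theta(x_{1:n})$ is continuously differentiable. Suppose that $J_n(\theta)\preceq J$ and $w(\theta)\ge w_0$ on this ellipsoid. Then*
$$D_n\le\ln w_0^{-1}+\tfrac12\ln\det J+b_d+C_1,$$
*where $C_1=4+\ln C_0$ is an absolute constant. In particular, every class regular at $\theta_0$ has $\limsup\Delta_n\le b_d+C_1$.*

The last assertion follows from (2) by taking $J=(1+\varepsilon)J_n(\theta_0)$ and then letting $\varepsilon\to0$.

Up to lower-order terms, $D_n$ is at most the negative logarithm of the prior mass of a Fisher ball of radius $r_*$. The Clarke–Barron formula corresponds to radius about $\sqrt d$, and (1) to radius about $\sqrt{d/e}$. The leading term $\frac d2\ln n$ is preserved, even if the relative entropy between members of the class is infinite.

### 3.3 Proof of Theorem 3

Put $\bar s=1+\ln d$, so that $B(\bar s)\le1/d$ by (F4). Fix a unit vector $u$. For $0\le s\le\bar s$, let $p_s$ be the law of $x=x_{1:n}$ at the parameter $\theta_0+2sJ^{-1/2}u$. On the support of $p_s$,
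$$\sum_x\dot p_s(x)^2/p_s(x)\le4,\qquad\sum_x\dot p_s(x)=0.$$
The second identity holds because derivatives vanish off the support.

For $x$ with $p_0(x)>0$, put
$$f(s)=\sqrt{p_s(x)/p_0(x)},\qquad F(s)=B(s)f(s).$$
Let $S>0$ be the first $s$ with $F(s)\le1/d$, or $\bar s$ if there is none. Since $\mathbf Ef(\bar s)\le1$, we have $\mathbf EF(S)\le2/d$. Moreover,
$$\mathbf E\big[F'(s)^2\mathbf 1_{s<S}\big]\le\sum_{x:\,p_s(x)>0}\Big(B'\sqrt{p_s}+\frac{B\dot p_s}{2\sqrt{p_s}}\Big)^2\le B'^2+B^2.$$

Take $\delta<s_*$ smaller than all the finitely many values of $S$. Integrate the inequality $-2F'\le|m'|+F'^2/|m'|$ over $[\delta,S]$ and take expectations. By (F2),
$$-\mathbf Em(S)\ge2B(\delta)\,\mathbf Ef(\delta)-m(\delta)-H(\delta)-\frac4d.$$
Here $m(\delta)+H(\delta)=2\lambda\cot\delta-\gamma$. Also $\mathbf Ef(\delta)=1+o(\delta)$, because its derivative at zero is $\frac12\sum_x\dot p_0(x)=0$. Letting $\delta\to0$ yields
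$$-\mathbf Em(S)\ge\gamma-4/d. \tag{4}$$

For $s<S$, (F4) gives $f^2\ge(dB)^{-2}\ge|m'|e^{-m}/(C_0d^2)$, and (F1) gives $s^{d-1}\ge e^{-(d-1)m}$. Therefore
$$\int_0^{\bar s}f^2s^{d-1}ds\ge\frac1{C_0d^2}\int_0^S|m'|e^{-dm}ds=\frac{e^{-d\,m(S)}}{C_0d^3}. \tag{5}$$

Restrict the mixture to the ellipsoid and use polar coordinates:
$$\frac{\xi(x)}{\mu(x)}\ge\frac{w_0\,2^d\,dV_d}{\sqrt{\det J}}\ \operatorname{avg}_u\int_0^{\bar s}f^2s^{d-1}ds.$$
Take logarithms, apply Jensen's inequality to the average over $u$, and take expectations. By (4) and (5),
$$-D_n\ge\ln w_0-\tfrac12\ln\det J+\ln\frac{V_d(2e^\gamma)^d}{C_0d^2}-4.\qquad\square$$

## 4 Lower Entropy Bound

We state the lower bounds in Section 4.1. Section 4.2 constructs finite experiments that resolve the parameter unusually well near one point. Section 4.3 embeds such experiments in a single tame sequence.

### 4.1 The Bound

**Theorem 4 (Lower Entropy Bound).** *There is an absolute constant $C_2$ with the following property. For every $d$ and each statement below, there is a tame binary class on $\Theta=[-\frac12,\frac12]^d$ that satisfies it and whose $\bar\jmath_n$ converges uniformly to a positive multiple of $I$.*

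*(i) For every continuous positive prior and almost every $\theta_0$,*
$$\limsup\Delta_n\ge b_d-C_2.$$

*(ii) If $d\ge10$, then for every continuous positive prior and almost every $\theta_0$,*
$$\limsup\Delta_n>-\tfrac d2\ln2\pi.$$

*(iii) For every distribution $\rho$, Bayesian or not, a set of $\theta_0$ of positive volume has*
$$\limsup\big[D_n(\rho)-\tfrac12\ln\det J_n(\theta_0)\big]\ge\ln\frac1{V_d(2\pi)^d}-1=\tfrac d2\ln d-O(d).$$

Part (i) and Theorem 3 determine the best bound for regular classes within $C_1+C_2$ nats, whatever the dimension. Part (ii) refutes (1) under Definition 1. Part (iii) shows that the extra term is not a defect of Bayes mixtures.

The mechanism is simple. An outcome can lose all its probability over Fisher distance $\pi$. The constraint $J\preceq I$ restricts each direction separately, so this can happen in all directions at once. Observing that outcome confines the parameter to a ball whose radius does not grow with $d$.

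### 4.2 Radial Profiles

A *profile of radius $R$* is a Lipschitz curve $(\nu_r)_{r\ge0}$ of probability vectors on $\{0,\dots,Q\}$ such that:

- $\nu_0(0)=0$ and $\nu_0(y)>0$ for $y\ge1$;
- $\nu_r(0)=1$ for $r\ge R$;
- $\sum_y\dot\nu_r(y)^2/\nu_r(y)\le1$ for almost every $r$, with the sum over the support.

Its value is
$$\operatorname{val}(\nu):=-\sum_{y\ge1}\nu_0(y)\ln U_y,\qquad U_y:=\frac1{\nu_0(y)}\int_{\mathbb R^d}\nu_{|h|}(y)\,dh.$$

Every profile can be made smooth and constant near $r=0$, with an arbitrarily small change in radius and value. Set $\nu_r=\nu_0$ for $r<0$ and convolve with a smooth probability density supported in $[\varepsilon,2\varepsilon]$. The Cauchy–Schwarz inequality preserves the Fisher bound.

**The cosine profile.** Take $Q=1$ and $\nu_r(1)=\cos^2(r/2)$ for $r\le\pi$. Its radius is $\pi$. Since $\cos(r/2)\le(\pi-r)/2$,
$$\frac{U_1}{(2\pi)^{d/2}}\le\frac{V_d\,\pi^{d+2}}{2(d+1)(d+2)(2\pi)^{d/2}}=\frac{(\pi^2/2)^{d/2+1}}{\Gamma(\frac d2+1)(d+1)(d+2)}=:u_d.$$
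We have $u_{10}<0.92$, $u_{11}<0.72$ and $u_{d+2}/u_d<\pi^2/(d+2)$. Therefore
$$\operatorname{val}(\nu)>-\tfrac d2\ln2\pi\qquad\text{for all }d\ge10. \tag{6}$$

**The Bessel profile.** In this paragraph $\mathbf E$ refers to a random variable $S>s_*$ with survival function $\Pi$, which exists by (F3). Define
$$f_S(s):=\frac{(m(s)-m(S))_+}{B(s)},\qquad f_S(0):=1.$$
By (F2),
$$\mathbf E(m(s)-m(S))_+=\int_s^\infty|m'|\Pi=H(s),\qquad \mathbf E(m(s)-m(S))_+^2=\int_s^\infty2|m'|H=B(s)^2.$$
Consequently $\mathbf Ef_S(s)^2=1$ and $\mathbf E\ln S=\ln s_*+H(s_*)=\gamma$. Also
$$\mathbf Ef_S'(s)^2=\frac{m'^2\Pi}{B^2}-\frac{2m'B'H}{B^3}+\frac{B'^2}{B^2}=1.$$

Choose $\bar s>s_*$. Partition $(s_*,\bar s]$ into intervals $Z_1,\dots,Z_{Q-1}$, and put $Z_Q=(\bar s,\infty)$. For $s\le\bar s$ set
$$\nu_{2s}(y)=\mathbf E\big[f_S(s)^2\mathbf 1_{S\in Z_y}\big],\qquad y\ge1.$$
By Cauchy–Schwarz, the Fisher information in $r=2s$ is at most $\mathbf Ef_S'^2=1$. At $r=2\bar s$ all mass is on $Q$. Move it to $0$ along a cosine profile. The result is a profile of radius $2\bar s+\pi$.

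To estimate its value, we claim that
$$f_S(s)\le\frac{\ln(S/s)}{B(S)}\qquad(0<s\le S).$$
For $s\ge s_*$ this holds because $B$ decreases. For $s<s_*$ we have
$$f_S(s)=\frac{\ln(S/s_*)}{B(s)}+\frac{\sin(s_*-s)}{\sin s_*},$$
and the last term is at most $(1-s/s_*)/B(s_*)\le\ln(s_*/s)/B(S)$. This proves the claim.

Since $\int_0^S\ln^2(S/s)\,s^{d-1}ds=2S^d/d^3$, it follows that
$$\int_{\mathbb R^d}f_S(|h|/2)^2dh\le\Psi(S):=\frac{2V_d(2S)^d}{d^2B(S)^2}.$$
Thus $U_y\le\Psi(\sup Z_y)$ for $y<Q$. For the last outcome, $U_Q\le V_d(2\bar s+\pi)^d/\Pi(\bar s)$. The logarithm of this bound, multiplied by $\nu_0(Q)=\Pi(\bar s)$, tends to zero as $\bar s\to\infty$. Refining the partition and then letting $\bar s\to\infty$ gives
$$\sup_\nu\operatorname{val}(\nu)\ge-\mathbf E\ln\Psi(S)=b_d-\ln2+2\,\mathbf E\ln B(S). \tag{7}$$
The last expectation does not depend on $d$. It is finite because $|\ln B(s)|=O(s)$ and $S$ has an exponential tail.

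### 4.3 Proof of Theorem 4

The next lemma, together with the binary reading of Section 2.2, proves the theorem. Use (7) for part (i), and the smoothed cosine profile for parts (ii) and (iii).

**Lemma 5 (Embedding).** *Let $\nu$ be a smooth profile of radius $R$ that is constant near $0$, and let $\delta>0$. There is a tame class with $J_n(\theta)=nI$ such that:*

*(a) For every continuous positive prior and almost every $\theta_0$, $\limsup\Delta_n\ge\operatorname{val}(\nu)-\delta$.*

*(b) For every $\rho$, a set of $\theta_0$ of positive volume has*
$$\limsup\big[D_n(\rho)-\tfrac d2\ln n\big]\ge-\ln\big(V_d(2R)^d\big)-\delta.$$

**Proof.** Fix $0<\eta<\frac12$ such that $\nu_r=\nu_0$ for $r\le\eta$ and
$$3\eta+\tfrac d2\ln\tfrac{1+\eta}{1-\eta}<\delta.$$
We will choose a large $P>4R$, a small $\varepsilon>0$ and a large $\alpha$, in this order.

**A periodic experiment.** Take a maximal $2R$-separated set $c_1,\dots,c_M$ in $\mathbb R^d/P\mathbb Z^d$. Maximality gives
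$$MV_d(2R)^d\ge P^d. \tag{8}$$
Call the points of $c_i+P\mathbb Z^d$ *centers of type $i$*. The *labels* are $0$ and the pairs $(i,y)$ with $y\ge1$. There are $L=MQ+1$ labels.

If $h$ is at distance less than $R$ from a center $c$ of type $i$, put
$$p_h^0(i,y)=\nu_{|h-c|}(y),\qquad p_h^0(0)=\nu_{|h-c|}(0).$$
Otherwise put $p_h^0(0)=1$. This family is smooth and periodic in $h$, with Fisher information $\preceq I$. The same is true of $p_h:=(1-\varepsilon)p_h^0+\varepsilon/L$. In addition, $\nabla_h\ln p_h$ is bounded.

**The sequence.** It consists of independent blocks, indexed by all sufficiently large $k$. For block $k$ put
$$T=2^{k^2},\qquad W=L\lceil\eta T/L\rceil,\qquad\sigma=\sqrt{(1-\eta)T},\qquad h=\sigma\theta.$$
The block has $k^2+T+W$ letters, so it ends at time $n_k=(1+\eta+o(1))T$. Each letter has $d$ coarse bits and one message bit.

- The coarse bits are independent, with means $\eta\theta_1,\dots,\eta\theta_d$.
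- The first $k^2$ message bits are fair and encode a uniform $\tau\in\{0,\dots,T-1\}$.
- A hidden label $Y\sim p_h$ is drawn independently.
- The $W$ positions after position $k^2+\tau$ form the *window*. It is split into $L$ equal segments, one for each label.
- Given $\tau$ and $Y$, the remaining message bits are independent. They have mean $\alpha/\sqrt T$ in the segment of $Y$ and are fair elsewhere.

We use only blocks with $\alpha/\sqrt T\le\frac12$.

**Tameness and Fisher information.** In the window, the conditional mean of a message bit is $\alpha/\sqrt T$ times the posterior probability of the current segment's label. This posterior is proportional to $p_h$ times a likelihood that does not involve $\theta$. Its gradient in $\theta$ is therefore at most $2\sigma\sup|\nabla_h\ln p_h|$ in norm. As $\sigma\le\sqrt T$, the class is tame.

Given $\tau$, the window is obtained from $Y$ by a randomization that does not involve $\theta$. Its Fisher information is thus $\preceq\sigma^2I$. By the chain rule it equals $\sum_{s=1}^W\iota^{(s)}$, where $\iota^{(s)}\succeq0$ is the contribution of the $s$-th window position and does not depend on $\tau$.

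A fixed time is the $s$-th window position with probability at most $1/T$. Its message bit therefore contributes at most
$$\frac1T\sum_s\iota^{(s)}\preceq(1-\eta)I.$$
The coarse bits contribute at most $\frac{16}{15}\eta^2I\prec\eta I$. Lemma 2 now makes $J_n(\theta)=nI$. The test functions below ignore the padding and all other blocks.

**Two estimators.** Let $\hat h$ be $\sigma/\eta$ times the average of the first $T$ coarse vectors of the block. Hoeffding's lemma gives
$$\mathbf E_h\,e^{|\hat h-h|}\le C:=\big(2e^{1/(2\eta^2)}\big)^d.$$
Let $\hat Y$ be the label of the segment with the largest sum. Chebyshev's inequality and a union bound show that $\hat Y\ne Y$ with probability at most $4L^2/(\eta\alpha^2)$. Choose $\alpha$ to make this at most $\varepsilon$. The law of $\hat Y$ is then within total variation distance $2\varepsilon$ of $p_h^0$. Given $\theta$, the two estimators are independent.

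**Test functions.** Let
$$g(z)=\min\{1,e^{P/4-|z|}\},\qquad\omega_P=\sum_{l\in\mathbb Z^d\setminus\{0\}}e^{-P\|l\|_\infty/4}.$$
Then $\omega_P\to0$ as $P\to\infty$. If $\|z\|_\infty\le P/2$, then $\sum_{l\ne0}g(z+Pl)\le\omega_P$.

We use two sets of weights: $v_y=1/U_y$ for part (a), and $v_y=1$ for part (b). Let $\bar v=\max_y v_y$, and take $\varepsilon<\min_yv_y$. For a center $c$ of type $i$ define
$$q_c=g(\hat h-c)\cdot\begin{cases}v_y&\text{if }\hat Y=(i,y)\text{ for some }y,\\ \varepsilon&\text{otherwise.}\end{cases}$$
For large $P$, and then small $\varepsilon$, three estimates hold.

First, suppose $|h-c|\le\eta$. Using $\ln g(z)\ge-e^{|z|-P/4}$,
$$\mathbf E_h\ln q_c\ge\sum_y\nu_0(y)\ln v_y-Ce^{1-P/4}-2\varepsilon\ln\frac{\bar v}\varepsilon\ge\sum_y\nu_0(y)\ln v_y-\eta. \tag{9}$$

Second, take $v_y=1/U_y$. The function $\beta(z)=\sum_yv_y\nu_{|z|}(y)$ has integral $1$ and vanishes for $|z|\ge R$. Since $\ln g$ is $1$-Lipschitz, we have $\mathbf E_hq_c\le G(h-c)$, where
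$$G(z)=\min\{1,Cg(z)\}\Big[\varepsilon(1+2\bar v)+\sum_{l\in\mathbb Z^d}\beta(z-Pl)\Big].$$
This function does not depend on $k$, and
$$\int G\le1+C\omega_P+\varepsilon(1+2\bar v)\,C\int g\le e^\eta. \tag{10}$$

Third, take $v_y=1$. For all data,
$$\sum_cq_c\le(1+\omega_P)(1+M\varepsilon)\le e^\eta. \tag{11}$$

**Part (a).** Let $\mathcal U_k$ be the set of $\theta$ for which $\sigma\theta$ lies within $\eta$ of a center. These sets are periodic, with periods tending to zero and a fixed positive density. By the reverse Fatou lemma, $\limsup\mathcal U_k$ occupies at least that fraction of every ball in $\Theta$. By Lebesgue's density theorem, it contains almost every point of $\Theta$.

Take an interior $\theta_0$ in this set, and let $k$ run through the indices with $\theta_0\in\mathcal U_k$. The corresponding centers satisfy $c/\sigma\to\theta_0$. Extend $w$ by zero. Dominated convergence and (10) give
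$$\mathbf E_\xi q_c\le\sigma^{-d}\int w\Big(\frac{c+z}\sigma\Big)G(z)\,dz\le\sigma^{-d}\big(w(\theta_0)+o(1)\big)e^\eta.$$
By (3) and (9),
$$D_{n_k}\ge\ln w(\theta_0)^{-1}+d\ln\sigma+\operatorname{val}(\nu)-2\eta-o(1).$$
Since
$$d\ln\sigma=\tfrac d2\ln n_k-\tfrac d2\ln\tfrac{1+\eta}{1-\eta}+o(1), \tag{12}$$
part (a) follows.

**Part (b).** Consider the $N=(M/P^d+o(1))\sigma^d$ centers whose $\eta$-balls lie in $\sigma\Theta$. By (11), at least $(1-e^{-\eta})N$ of them have $\mathbf E_\rho q_c\le e^{2\eta}/N$. If $\sigma\theta_0$ lies in the $\eta$-ball of such a center, (3) and (9) give
$$D_{n_k}(\rho)\ge\ln N-3\eta.$$
The volume of these $\theta_0$ is bounded away from zero as $k\to\infty$. So a set of positive volume satisfies the inequality for infinitely many $k$. Now apply (8) and (12). $\square$

## 5 Independent Sequences

The examples of Section 4 have bounded scores, but their symbols are dependent. We now show that independence and bounded scores together restore (1), and we determine how much room remains.

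### 5.1 The Exact Constant

Let $Z$ be standard normal, and let $\chi$ be the norm of an independent standard normal vector in $\mathbb R^d$. Put
$$\Phi_d(z):=\int_{\mathbb R^d}e^{z|h|-|h|^2/2}dh=(2\pi)^{d/2}\,\mathbf Ee^{z\chi},\qquad\kappa_d:=\mathbf E\ln\Phi_d(Z)-\tfrac d2\ln2\pi.$$

**Theorem 6 (Independent Sequences).** *Let $\mu_\theta(x_{1:n})=\prod_{t\le n}\mu_{\theta,t}(x_t)$ be regular at $\theta_0$. Suppose that $|\nabla\ln\mu_{\theta,t}(x)|$ is bounded uniformly in $t$, $x$ and $\theta$ near $\theta_0$. Then*
$$\limsup\Delta_n\le-\tfrac d2\ln2\pi-\kappa_d.$$
*There is a tame class of independent bits, regular at every interior point, for which $\Delta_n$ converges to this value at $\theta_0=0$ for every continuous positive prior. Moreover,*
$$0<\kappa_d\le\tfrac12,\qquad\kappa_1=\ln2-\tfrac12,\qquad\kappa_d\to\tfrac14.$$

Since $\kappa_d<d/2$, the Clarke–Barron equality fails in every dimension, even for independent bits with bounded scores. For $d=1$, the optimal replacement for $2\pi$ is $8\pi/e$.

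### 5.2 Proof of Theorem 6

**The constants.** Jensen's inequality and Gaussian concentration give
$$z\,\mathbf E\chi\le\ln\mathbf Ee^{z\chi}\le z\,\mathbf E\chi+z^2/2, \tag{13}$$
with strict inequality on the left for $z\ne0$. Hence $0<\kappa_d\le\frac12$. As $d\to\infty$, $\chi-\mathbf E\chi$ converges in law to $N(0,\frac12)$. By (13) its moment generating functions converge too, and dominated convergence gives $\kappa_d\to\frac14$. For $d=1$, $\mathbf Ee^{z\chi}$ is $2e^{z^2/2}$ times the standard normal distribution function at $z$. This gives $\kappa_1=\ln2+\frac12-1$.

**Upper bound.** Fix a cube $\mathcal Q\subset\mathbb R^d$ centered at $0$. For $h\in\mathcal Q$ put
$$\ell_t(h)=\ln\frac{\mu_{\theta_0+A_nh,t}(x_t)}{\mu_{\theta_0,t}(x_t)}.$$
These are independent random functions. They vanish at $0$ and are $Cn^{-1/2}$-Lipschitz for a constant $C$. Since $\mathbf Ee^{\ell_t(h)}=1$,
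$$\mathbf E\ell_t(h)=-\tfrac12\mathbf E\ell_t(h)^2+O(n^{-3/2}). \tag{14}$$

Write $\ell_t(h)$ as the integral of its derivative along the segment from $0$ to $h$, and apply Cauchy–Schwarz. Along this segment, single-symbol probabilities change by a factor of at most $e^{C|h|/\sqrt n}$. With (2) we obtain, uniformly on $\mathcal Q$,
$$\sum_{t\le n}\mathbf E\ell_t(h)^2\le e^{C|h|/\sqrt n}\int_0^1h^TA_nJ_n(\theta_0+sA_nh)A_nh\,ds=|h|^2+o(1). \tag{15}$$

Partition $\mathcal Q$ into cubes $\mathcal Q_i$ of diameter $\delta$, and put $r_i=\sup_{\mathcal Q_i}|h|$. Let $\bar\ell_{t,i}$ be the average of $\ell_t$ over $\mathcal Q_i$. Define
$$Y_i=\sum_{t\le n}\bar\ell_{t,i},\qquad F(y)=\ln\sum_i\operatorname{vol}(\mathcal Q_i)e^{y_i}.$$
Restrict the mixture to $\theta_0+A_n\mathcal Q$ and apply Jensen's inequality on each small cube. This gives
$$\Delta_n\le-\mathbf EF(Y)+o(1).$$

The average of $\ell_t^2$ over $\mathcal Q_i$ lies between $\bar\ell_{t,i}^2$ and $\bar\ell_{t,i}^2+C^2\delta^2/n$. Also $\mathbf E\bar\ell_{t,i}=O(1/n)$. Hence (14) and (15) yield
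$$\operatorname{Var}Y_i\le r_i^2+o(1),\qquad\mathbf EY_i\ge-\tfrac12\operatorname{Var}Y_i-\tfrac12C^2\delta^2-o(1).$$

Every subsequence has a further subsequence along which the mean and covariance of $Y$ converge. Let $\Omega$ be the limiting covariance, so that $\Omega_{ij}\le r_ir_j$. By Lindeberg's theorem, $Y$ converges in law to a Gaussian vector. The function $F$ is Lipschitz and $Y$ has bounded second moments, so $\mathbf EF(Y)$ converges as well. Its limit is at least
$$\mathbf EF(G_0)-\tfrac12C^2\delta^2,$$
where, for $0\le u\le1$, $G_u$ is Gaussian with covariance $\Omega_u=(1-u)\Omega+u\,rr^T$ and mean $-\frac12\operatorname{diag}\Omega_u$.

We now use Kahane's interpolation [Kah85]. Since $\partial_i\partial_jF=\mathbf 1_{i=j}\partial_iF-\partial_iF\,\partial_jF$, Gaussian integration by parts gives
$$\frac d{du}\mathbf EF(G_u)=-\frac12\sum_{i,j}(r_ir_j-\Omega_{ij})\,\mathbf E\big[\partial_iF(G_u)\,\partial_jF(G_u)\big]\le0.$$
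Therefore
$$\liminf\mathbf EF(Y)\ge\mathbf E\ln\sum_i\operatorname{vol}(\mathcal Q_i)e^{r_iZ-r_i^2/2}-\tfrac12C^2\delta^2.$$
Let $\delta\to0$, and then let $\mathcal Q$ increase to $\mathbb R^d$. We obtain $\limsup\Delta_n\le-\mathbf E\ln\Phi_d(Z)$.

**Attainment.** Let the bits $x_t$ be independent, with means $\sin\phi_t(\theta)$, where
$$\phi_t(\theta)=\tfrac12\tanh\Big(2\sqrt{|\theta|^2+4^{-t}}\Big).$$
Then $0<\phi_t<\frac12$ and $|\nabla\phi_t|<1$. Pad the class by Lemma 2, which preserves independence.

Put $Z_n=n^{-1/2}\sum_{t\le n}x_t$, using only the original bits. Under $\theta=h/\sqrt n$, it converges in law to $N(|h|,1)$. Its mean is at least $c|h|$ for all $h\in\sqrt n\,\Theta$, where $c>0$ depends only on $d$.

Take $q=1/\Phi_d(Z_n)$ and write $\bar\chi=\mathbf E\chi$. By (13) and Hoeffding's lemma, $q$ and $\ln q$ are uniformly integrable for each fixed $h$, and
$$\mathbf E_hq\le\mathbf E_he^{-\bar\chi Z_n}\le e^{\bar\chi^2/2-c\bar\chi|h|}.$$
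Thus $\mathbf E_0\ln q\to-\mathbf E\ln\Phi_d(Z)$. By dominated convergence,
$$n^{d/2}\,\mathbf E_\xi q\to w(0)\int\mathbf E\frac1{\Phi_d(Z+|h|)}\,dh=w(0)\,\mathbf E\int\frac{e^{Z|h|-|h|^2/2}}{\Phi_d(Z)}\,dh=w(0).$$
Inequality (3) now gives $\liminf\Delta_n\ge-\mathbf E\ln\Phi_d(Z)$. In the binary reading, monotonicity of $D_n$ extends the convergence from the ends of letters to all $n$. $\square$

## 6 Lower Error Bound

Let $R_n^\Lambda(\theta)$ be the expected number of errors of a predictor $\Lambda$ in $n$ steps, minus that of the optimal predictor that knows $\theta$. By [Hut03, Theorem 2], predicting the most probable symbol under $\xi$ has regret at most $\sqrt{2nD_n}$. For a regular class with $\bar\jmath_n(\theta_0)$ bounded, Theorem 3 therefore gives regret at most
$$(1+o(1))\sqrt{dn\ln n}.$$
For i.i.d. bits, a majority vote has regret $O(\sqrt n)$, so one might expect the logarithm to be removable. It is not.

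**Theorem 7 (Lower Error Bound).** *For every $d$ there is a tame class of independent bits, with $\bar\jmath_n\to I$ uniformly on $\Theta$, that has the following property. For every deterministic or randomized predictor $\Lambda$ and every $\eta>0$, a set of $\theta$ of positive volume satisfies*
$$\limsup_{n\to\infty}\frac{R_n^\Lambda(\theta)}{\sqrt{dn\ln n}}\ge\frac12-\eta.$$

**Proof.** We place a random code in the parameter space, in the spirit of the lower bounds for expert advice [CFH+97]. Bit $t$ has mean $u_t(\theta)+v_t(\theta)$.

The term $v_t$ supplies the Fisher information. Split time into groups of $2d$ steps. In group $j$, let $v_t$ run through the functions
$$\sqrt{2d}\,a_j\sin(\theta_i/a_j),\quad\sqrt{2d}\,a_j\cos(\theta_i/a_j)\qquad(1\le i\le d),$$
where $a_j=2^{-j-2}(2d)^{-3/2}$. Then $\sum_t|v_t|\le\frac14$, and $\nabla v_t\nabla^Tv_t$ sums to $2dI$ over each group.

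The term $u_t$ carries the code. Choose times $0=n_0<n_1<\cdots$ with $n_1$ large and $n_{k-1}=o(\ln n_k)$. In block $(n_{k-1},n_k]$ write $n=n_k$, and cut $\Theta$ into $N=\lceil\sqrt n/\ln n\rceil^d$ equal cubes. The *core* of a cube is the concentric cube of half the side length. For each cube $c$, take a smooth $\beta_c$ with values in $[0,1]$ that is supported in $c$, equals $1$ on its core, and has gradient $O(N^{1/d})$. Put
$$u_t(\theta)=\varepsilon\sum_cs_{c,t}\,\beta_c(\theta),\qquad\varepsilon=\sqrt{2\ln N/n},$$
with signs $s_{c,t}=\pm1$ still to be chosen. Both $u_t$ and $\nabla u_t$ tend to zero uniformly. So the class is tame and $\bar\jmath_n\to I$ uniformly, whatever the signs.

Let $\bar\mu$ be the law of $x_{1:n}$ when $\theta$ is uniform on the union of the cores. Let $U$ be the law of $n$ fair bits, and put
$$L_c=\prod_{n_{k-1}<t\le n}(1+\varepsilon s_{c,t}x_t).$$
On the core of $c$ we have $\mu_\theta/U\le2^{n_{k-1}+1}L_c$. Hence the relative entropy satisfies
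$$D(\bar\mu\|U)\le(n_{k-1}+1)\ln2+\mathbf E_{\bar\mu}\ln\frac1N\sum_{c'}L_{c'}.$$

Choose the signs of this block independently and uniformly. Given the true cube $c$, its signs and the data, each other $L_{c'}$ has mean $1$. By Jensen's inequality, the last term averaged over the signs is at most
$$\mathbf E\ln(1+L_c/N)\le\ln2+\mathbf E(\ln L_c-\ln N)_+.$$
Given $\theta$ and the signs, $\ln L_c$ has mean at most $n\varepsilon^2/2+o(1)=\ln N+o(1)$ and variance $O(\ln n)$. The right side is therefore $O(\sqrt{\ln n})$. Fix the signs, block after block, so that $D(\bar\mu\|U)=o(\ln n)$.

By Pinsker's inequality and the chain rule, every predictor has at least
$$\frac n2-\sqrt{\frac n2D(\bar\mu\|U)}=\frac n2-o(n\varepsilon)$$
expected errors under $\bar\mu$. On the cores, the informed predictor has $\frac n2-(\frac12+o(1))n\varepsilon$ expected errors. So the average regret over the cores is at least $(\frac12-o(1))n\varepsilon$.

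At each parameter the regret is at most $\sum_{t\le n}|u_t+v_t|\le(1+o(1))n\varepsilon$. Consequently, for $\eta<\frac12$, the regret is at least $(\frac12-\eta)n\varepsilon$ on a fraction $\eta-o(1)$ or more of the cores' total volume $2^{-d}$. By the reverse Fatou lemma, a set of positive volume has this regret in infinitely many blocks. Finally, $n\varepsilon\sim\sqrt{dn\ln n}$. $\square$

## 7 Summary

Conditions on the Fisher information suffice for the leading term $\frac d2\ln n$ of the continuous entropy bound, but not for the constant stated in [Hut03]. The best constant is $\ln(d^2/(V_dr_*^d))$, up to an additive term bounded independently of $d$. Its growth as $\frac d2\ln d$ is unavoidable for any predictor. For independent symbols with bounded scores, the stated bound holds and can be lowered by exactly $\kappa_d\le\frac12$. The error bound obtained from the entropy bound is optimal within a factor of two.

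Three questions remain. We have not decided whether (1) holds for all regular classes when $d\le9$. For arbitrary predictors, our upper and lower entropy bounds differ by $O(d)$, corresponding to the radii $r_*$ and $2\pi$. Finally, our examples are non-stationary, and we do not know the best constant for stationary classes.

## References

[AS64] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[ALPC19] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. *Proc. IEEE ISIT*, 2699–2703, 2019.

[CB90] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36:453–471, 1990.

[CFH+97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44:427–485, 1997.

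[Efr79] S. Y. Efroimovich. Information contained in a sequence of observations. *Problems of Information Transmission*, 15(3):24–39, 1979.

[GLMM24] W. Górecki, X. Lu, C. Macchiavello and L. Maccone. Mutual information bounded by Fisher information. arXiv:2403.10248, 2024.

[Hut03] M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *Journal of Machine Learning Research*, 4:971–1000, 2003. arXiv:cs/0311014.

[Kah85] J.-P. Kahane. Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*, 9:105–150, 1985.

[LH14] T. Lattimore and M. Hutter. Asymptotics of continuous Bayes for non-i.i.d. sources. arXiv:1411.2918, 2014.

[Mou23] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63:20–63, 1956.
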